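# A Short Proof of Logarithmic Regret for Dynamic Pricing and Learning with Finite Inventories

Claude

*Autonomous unpublished manuscript*

A seller offers a finite perishable inventory in each of a sequence of selling seasons and estimates the demand parameters by maximum likelihood. For this problem, den Boer and Zwart (2015) proved that a slightly modified certainty equivalent strategy has regret $O(\log^2 T)$ over $T$ seasons. We give a short, self-contained proof for the same model, estimator and strategy. It uses only calculus, the Bellman equation, and the orthogonality of martingale differences.

The proof yields the stronger bound $O(\log T)$, which is the order of their lower bound. We also simplify the proof of their endogenous-learning property, by showing that the optimal price always changes between the first two periods of a season.

*Key words:* dynamic pricing; maximum likelihood estimation; certainty equivalent control; regret

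## 1. Introduction

### 1.1. Introduction and Motivation

A seller can learn a demand curve only by charging different prices. With unlimited stock the optimal price is a single number, so this variation costs revenue. With scarce stock the optimal price moves with the remaining inventory and time, and the variation is free.

den Boer and Zwart (2015), henceforth DZ, call this *endogenous learning*. Their main theorem (DZ, Theorem 2) states that a nearly myopic strategy $\Phi(\epsilon)$ has regret $O(\log^2 T)$. Its proof is much longer than this intuition suggests. It imports convergence rates for quasi-likelihood estimators from a separate paper, introduces a second Markov decision problem on demand histories, and relies on a case analysis of inventory paths. This paper shows that all three can be avoided.

### 1.2. Contributions

We keep the plan of DZ: dispersed prices give accurate estimates, and accurate estimates give small regret. Each part gets a more direct argument.

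*Estimation.* The first-order condition of the estimator bounds its error by the supremum of a martingale over the parameter set. The fundamental theorem of calculus reduces this supremum to four variances. The resulting Proposition 1 replaces the theory of den Boer and Zwart (2014). It applies to all roots of the likelihood equation at once, so no localization, existence argument or last-time random variable is needed. It also removes the extra logarithm, which answers the question in Remark 4 of DZ.

*Regret.* The regret of a season is a telescoping sum of one-period losses. This replaces the enlarged decision problem.

*Endogenous learning.* Each marginal value of inventory lies between the two marginal values that can follow it. This forces a price change in the second period, and replaces the analysis of paths.

### 1.3. Literature

The closest work is DZ, and we know of no other proof of their theorem. Besides their plan, we reuse their determinant-over-trace eigenvalue bound and their use of the Lipschitz continuity of optimal prices. Both are proved again below. Logarithmic regret for myopic pricing was obtained in other models by Broder and Rusmevichientong (2012), for well-separated demand curves, and by Qiang and Bayati (2016), for demand with covariates.

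Our tools are classical. Monotonicity of the mean function is used to control quasi-likelihood estimators in Chen et al. (1999). Bounding a parameter-dependent martingale through its mixed partial derivatives is a Sobolev-type device, used for nonlinear regression by Lai (1994); see also Chan and Ing (2011). Regret is written as a sum of Bellman losses in Burnetas and Katehakis (1997).

Monotonicity of marginal values goes back at least to Gallego and van Ryzin (1994). Our induction is a strict form of the standard discrete-time one (Talluri and van Ryzin 2004, Proposition 5.2). The two auxiliary lemmas use the virtual valuation of Myerson (1981) and a standard comparison from perturbation analysis (Bonnans and Shapiro 2000).

### 1.4. Organization

Section 2 recalls the model and states the estimation bound. Section 3 states the two theorems and compares them with those of DZ. All proofs follow the references: the main ones in Section EC.1, and two calculus lemmas in Section EC.2.

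**Notation.** Norms are Euclidean, $\lambda_{\min}$ is the smallest eigenvalue, and a dot denotes a derivative. The diameter of a finite set of numbers is its maximum minus its minimum. The letter $K$ denotes a constant that may change from line to line. It may depend on $h,B,p_l,p_h,C,S,\epsilon$, but not on time or on the true parameter.

## 2. Model Primitives

### 2.1. Model Formulation

Time is divided into seasons of $S$ periods. Every season begins with $C$ units, and leftover units are lost. Period $t$ has position $s_t\in\{1,\dots,S\}$ in its season and opening inventory $c_t$. We call it *in stock* if $c_t>0$.

The seller charges a price $p_t\in[p_l,p_h]$, where $0<p_l<p_h$, and sells $d_t\in\{0,1\}$ units. A pricing strategy specifies $p_t$ as a function of the history $\mathcal F_{t-1}$ of earlier prices and sales.

### 2.2. Demand Distribution

Let $B=[\beta_{l,0},\beta_{u,0}]\times[\beta_{l,1},\beta_{u,1}]$ have nonempty interior, with $\beta_{u,1}<0$. Write $\beta_l$ and $\beta_u$ for its lower and upper corners. On the compact interval
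$$Z=\{\beta_0+\beta_1p:\ \beta\in B,\ p\in[p_l,p_h]\},$$
the function $h$ is $C^3$ and log-concave, with $0<h<1$ and $\dot h>0$. Put $q_\beta(p)=h(\beta_0+\beta_1p)$. Sales satisfy
$$P(d_t=1\mid\mathcal F_{t-1})=q_{\beta^{(0)}}(p_t)\,\mathbf 1_{c_t>0}$$
for an unknown $\beta^{(0)}\in B$. DZ take $\beta^{(0)}$ in the interior of $B$, which we do not need.

### 2.3. Full-information Optimal Solution

For $a\in\mathbb R$ and $\beta\in B$, define
$$f_{a,\beta}(p)=(p-a)q_\beta(p),\qquad \Psi_\beta(a)=\max_{p\in[p_l,p_h]}f_{a,\beta}(p).$$
The maximizer $p^*_{a,\beta}$ is unique (Lemma EC.1).

Let $V_\beta(c,s)$ be the optimal expected revenue from position $s$ onward with $c$ units, so that $V_\beta(0,s)=V_\beta(c,S+1)=0$. For $1\le c\le C$ and $1\le s\le S$, the marginal value of inventory is
$$a_\beta(c,s)=V_\beta(c,s+1)-V_\beta(c-1,s+1).$$
The Bellman equation and the optimal prices are
$$V_\beta(c,s)=V_\beta(c,s+1)+\Psi_\beta(a_\beta(c,s)),\qquad \pi^*_\beta(c,s)=p^*_{a_\beta(c,s),\beta}.\tag{1}$$
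DZ assume that
$$p_l<\pi^*_{\beta_l}(C,S)\quad\text{and}\quad \pi^*_{\beta_u}(1,1)<p_h.\tag{2}$$
We use (2) only for Theorem 1.

### 2.4. Regret Measure

Over $T$ seasons, a strategy $\psi$ incurs
$$\operatorname{Regret}(\psi,T)=T\,V_{\beta^{(0)}}(C,1)-\sum_{t=1}^{TS}E[p_td_t].$$

### 2.5. Parameter Estimation

Let $x_i=(1,p_i)^\top$ and $w=\dot h/(h(1-h))$. The function $w$ is positive and $C^2$ on $Z$. The log-likelihood of the first $t$ periods has gradient
$$l_t(\beta)=\sum_{i\le t:\ c_i>0}w(x_i^\top\beta)\,x_i\,\big(d_i-h(x_i^\top\beta)\big).$$
The estimator $\hat\beta_t$ of DZ is a root of $l_t$ in $B$ with the largest likelihood. If $B$ contains no root, it is a maximizer of the likelihood over $B$. Since $B$ is convex, in both cases
$$(\hat\beta_t-\beta)^\top l_t(\hat\beta_t)\ge0\qquad\text{for all }\beta\in B.\tag{3}$$
We use no other property of the estimator.

### 2.6. Convergence Rates of Parameter Estimates

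Price dispersion is measured by the smallest eigenvalue of $P_t=\sum_{i\le t:\ c_i>0}x_ix_i^\top$.

**PROPOSITION 1.** *For every pricing strategy and every $t\ge1$,*
$$E\Big[\lambda_{\min}(P_t)^2\,\|\hat\beta_t-\beta^{(0)}\|^2\Big]\le Kt.$$

A deterministic bound $\lambda_{\min}(P_t)\ge L(t)$ thus gives mean square error $O(t/L(t)^2)$. The rate used by DZ is $O(\log(t)/L(t))$. Theirs is better when $L$ grows slowly. Here $L$ is linear, and Proposition 1 gives $O(1/t)$.

## 3. Main Result: Logarithmic Regret

### 3.1. Endogenous Learning

A *path* is a sequence of states $(c(1),1),\dots,(c(n),n)$ with $n\le S$ such that

- $c(1)=C$, $c(n)\ge1$, and $c(s+1)\in\{c(s),c(s)-1\}$ for $s<n$;
- $c(n)=1$ or $n=S$.

These are exactly the sequences of in-stock states that a season can produce. Define
$$v(\beta)=\min_{\text{paths}}\ \operatorname{diam}\{\pi^*_\beta(c(s),s):1\le s\le n\}.$$
This is the price dispersion that the optimal policy for $\beta$ guarantees in each season.

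**THEOREM 1.** *Let $1<C<S$ and assume (2). For every $\beta\in B$,*
$$\pi^*_\beta(C,2)<\pi^*_\beta(C,1)<\pi^*_\beta(C-1,2).$$
*Consequently $\min_{\beta\in B}v(\beta)>0$.*

### 3.2. Pricing Strategy

The following is the strategy of DZ, with their two conditions on price differences merged into (a).

> **Pricing strategy $\Phi(\epsilon)$**
>
> Fix $0<\epsilon<(p_h-p_l)/4$ and distinct initial prices $p_1,p_2$. Out-of-stock prices are arbitrary. In each in-stock period $t\ge3$, compute $\hat p_t=\pi^*_{\hat\beta_{t-1}}(c_t,s_t)$.
>
> **I)** Charge a price in $\{\hat p_t-2\epsilon,\ \hat p_t+2\epsilon\}\cap[p_l,p_h]$ if both of the following hold:
>
> (a) the set consisting of $\hat p_t$ and the earlier prices of the current season has diameter less than $\epsilon$;
>
> (b) $c_t=1$ or $s_t=S$.
>
> **II)** Otherwise charge $\hat p_t$.

### 3.3. Upper Bound on the Regret

**THEOREM 2.** *Let $1<C<S$ and $\epsilon<v(\beta^{(0)})$. For all $T\ge1$,*
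$$\operatorname{Regret}(\Phi(\epsilon),T)\le\frac{K\,(1+\log T)}{(v(\beta^{(0)})-\epsilon)^2}.$$

By Theorem 1, every sufficiently small $\epsilon$ satisfies the hypothesis for all $\beta^{(0)}\in B$. The proof of Theorem 2 shows that the mean square estimation error in season $k$ is $O(1/k)$, and that the regret of that season is at most proportional to it.

**REMARK 1.** Theorem 2 contains Theorem 2 of DZ. They assume $\epsilon<v_0/2$, where $v_0$ is a constant provided by their Theorem 1. It has the following property: if the prices of a season are optimal for parameters close enough to some $\beta\in B$, then two in-stock prices differ by at least $v_0/2$. Taking all these parameters equal to $\beta^{(0)}$ gives $v_0/2\le v(\beta^{(0)})$. Hence their hypothesis implies ours, for every valid choice of $v_0$.

**REMARK 2.** Like DZ, we use $\epsilon>0$ to obtain a deterministic lower bound on $\lambda_{\min}(P_t)$. We make no claim about $\epsilon=0$ with estimates updated in every period.

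### 3.4. Lower Bound on the Regret

Let $1<C<S$, $h(z)=z$, $[p_l,p_h]=[3/10,8/10]$ and $B=[5/8,6/8]\times[-3/4,-9/16]$. Theorem 3 of DZ gives a $K_0>0$ such that $\sup_{\beta^{(0)}\in B}\operatorname{Regret}(\psi,T)\ge K_0\log T$ for all $\psi$ and $T$. We quote this only to show that the order in Theorem 2 cannot be improved.

Take $C=2$ and $S=3$ in this instance. The proof of Theorem 1 uses (2) only to show that $\pi^*_\beta(C,1)\in(p_l,p_h)$, which can here be checked directly. By (EC.4) below, $0\le a_\beta(2,1)\le a_\beta(1,2)=\Psi_\beta(0)\le1/4$. Therefore
$$\pi^*_\beta(2,1)=\tfrac12\big(a_\beta(2,1)+\beta_0/|\beta_1|\big)\in[5/12,\,19/24]\subset(p_l,p_h).$$
So $\min_Bv>0$, and for small $\epsilon$ the bound of Theorem 2 is uniform over $B$. The minimax regret of this instance is thus of exact order $\log T$.

# Proofs

The three proofs in Section EC.1 use only the two lemmas of Section EC.2 and, in the case of Theorem 2, Proposition 1.

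## EC.1. Proofs of Main Results

### Proof of Proposition 1

The variables $\xi_i=(d_i-q_{\beta^{(0)}}(p_i))\mathbf 1_{c_i>0}$ satisfy $|\xi_i|\le1$ and $E[\xi_i\mid\mathcal F_{i-1}]=0$. Put
$$M(\beta)=\sum_{i=1}^t w(x_i^\top\beta)\,x_i\,\xi_i .$$

**Step 1: The error is controlled by $M$.** Let $u=\hat\beta_t-\beta^{(0)}$ and $\kappa=\min_Zw\cdot\min_Z\dot h>0$. By (3) and the mean value theorem,
$$\begin{aligned}
0\le u^\top l_t(\hat\beta_t)
&=u^\top M(\hat\beta_t)-\sum_{i\le t:\ c_i>0}w(x_i^\top\hat\beta_t)\,(x_i^\top u)\,\big(h(x_i^\top\hat\beta_t)-h(x_i^\top\beta^{(0)})\big)\\
&\le\|u\|\sup_B\|M\|-\kappa\,u^\top P_tu .
\end{aligned}$$
Hence $\kappa\,\lambda_{\min}(P_t)\|u\|\le\sup_B\|M\|$. It remains to show that $E\sup_B\|M\|^2\le Kt$.

**Step 2: The supremum is controlled by four variances.** A vector-valued $C^1$ function $F$ on a compact interval $J$ satisfies $\|F(x)\|\le\|F(y)\|+\int_J\|\dot F\|$ for all $x,y\in J$. Squaring, averaging over $y$, and applying Cauchy–Schwarz gives
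$$\sup_J\|F\|^2\le\frac2{|J|}\int_J\|F\|^2+2|J|\int_J\|\dot F\|^2 .$$
Write $\partial_j=\partial/\partial\beta_j$. Apply this inequality to $M$ in the variable $\beta_0$, and then to $M$ and $\partial_0M$ in the variable $\beta_1$. The result is
$$\sup_B\|M\|^2\le K\int_B\Big(\|M\|^2+\|\partial_0M\|^2+\|\partial_1M\|^2+\|\partial_1\partial_0M\|^2\Big)\,d\beta.\tag{EC.1}$$

For fixed $\beta$, each of the four vectors in the integrand has the form $\sum_{i\le t}y_i\xi_i$. The coefficients $y_i$ are respectively $wx_i$, $\dot wx_i$, $p_i\dot wx_i$ and $p_i\ddot wx_i$, with $w$ and its derivatives evaluated at $x_i^\top\beta$. They are $\mathcal F_{i-1}$-measurable and uniformly bounded. The cross terms therefore have mean zero, and
$$E\Big\|\sum_{i\le t}y_i\xi_i\Big\|^2=\sum_{i\le t}E\|y_i\xi_i\|^2\le Kt .$$
Taking expectations in (EC.1) completes the proof. ∎

### Proof of Theorem 1

**Step 1: Marginal values interlace.** Fix $\beta$ and omit it from the notation. The function $\Psi$ is a maximum of affine functions whose slopes $-q(p)$ lie in a compact subset of $(-1,0)$. Thus
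$$0<\Psi(a)-\Psi(a')<a'-a\qquad\text{whenever }a<a'.\tag{EC.2}$$
Set $a(0,s)=p_h$. Since $\Psi(p_h)=0$, the Bellman equation in (1) then holds for $c=0$ as well. Subtracting the equations for $c$ and $c-1$ gives, for $c\ge1$ and $s\ge2$,
$$a(c,s-1)=a(c,s)+\Psi(a(c,s))-\Psi(a(c-1,s)).\tag{EC.3}$$
By (EC.2), if $a(c,s)\le a(c-1,s)$, then
$$a(c,s)\le a(c,s-1)\le a(c-1,s),\tag{EC.4}$$
and both inequalities are strict if $a(c,s)<a(c-1,s)$.

We claim that $a(c,s)\le a(c-1,s)$ for all $1\le c\le C$ and $1\le s\le S$, strictly when $c+s\le S+1$. This holds for $s=S$, because $a(c,S)=0<p_h$ for $c\ge1$. Suppose it holds for some $s\ge2$. Then (EC.4) gives $a(1,s-1)<p_h=a(0,s-1)$ and, for $c\ge2$,
$$a(c,s-1)\le a(c-1,s)\le a(c-1,s-1).$$
The last inequality is strict when $c-1+s\le S+1$. This is the claim for $s-1$.

Since $C+2\le S+1$, the strict form of (EC.4) applies at $(C,2)$:
$$a(C,2)<a(C,1)<a(C-1,2).\tag{EC.5}$$

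**Step 2: The first price is interior.** Step 1 gives $0=a_\beta(C,S)\le a_\beta(C,1)\le a_\beta(1,1)$, and $a_\beta(1,s)\le p_h$ for all $s$.

For $a\le p_h$ we have $\Psi_\beta(a)=\max_p\,(p-a)^+q_\beta(p)\le\Psi_{\beta_u}(a)$, because $q_\beta\le q_{\beta_u}$. By (EC.3), $a_\beta(1,1)$ is obtained from $0$ by applying the map $a\mapsto a+\Psi_\beta(a)$ a total of $S-1$ times. This map is increasing by (EC.2), so $a_\beta(1,1)\le a_{\beta_u}(1,1)$. The monotonicity in Lemma EC.1 and assumption (2) now give
$$p_l<\pi^*_{\beta_l}(C,S)\le\pi^*_\beta(C,1)\le\pi^*_{\beta_u}(1,1)<p_h .$$

Since $\pi^*_\beta(C,1)$ is interior and $C-1\ge1$, Lemma EC.1 turns (EC.5) into the asserted strict inequalities between prices. Every path starts with $(C,1)$, followed by $(C,2)$ or $(C-1,2)$. Hence $v>0$ on $B$. Finally, $v$ is continuous by Lemma EC.2(i), and $B$ is compact. ∎

### Proof of Theorem 2

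For $k\ge3$, let $e_k$ be the maximum of $\|\hat\beta_{t-1}-\beta^{(0)}\|$ over the periods $t$ of season $k$.

**Step 1: Estimation error.** Every season after the first has two in-stock prices that differ by at least $\epsilon$. To see this, let $\tau$ be its last in-stock period. Condition (b) holds at $\tau$, and $\tau-1$ lies in the same season because $C,S>1$. If (a) fails at $\tau$, then $p_\tau=\hat p_\tau$ and the prices up to $\tau$ have diameter at least $\epsilon$. If (a) holds, then $|p_\tau-p_{\tau-1}|>2\epsilon-\epsilon=\epsilon$.

Two such prices $p,p'$ contribute to $P_t$ a matrix with determinant $(p-p')^2\ge\epsilon^2$ and trace at most $2+2p_h^2$. Its smallest eigenvalue is at least the ratio of these two bounds. So for every period $t$ of season $k\ge3$,
$$\lambda_{\min}(P_{t-1})\ge\frac{(k-2)\,\epsilon^2}{2+2p_h^2}.$$
Applying Proposition 1 to each of the $S$ estimates in $e_k$ gives
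$$E[e_k^2]\le\frac{Kk}{(k-2)^2}\le\frac Kk.\tag{EC.6}$$

**Step 2: Accurate estimates switch off rule I.** Let $\Lambda$ be as in Lemma EC.2, and put $\delta=(v(\beta^{(0)})-\epsilon)/(2\Lambda)$. We claim that rule I is not used in season $k$ if $e_k\le\delta$.

Suppose otherwise, and let $t$ be the first period of the season in which it is used. By (b), the states of the season up to and including $t$ form a path. Along this path, each $\hat p_i$ is within $\Lambda e_k$ of $\pi^*_{\beta^{(0)}}(c_i,s_i)$. These $\hat p_i$ therefore have diameter at least $v(\beta^{(0)})-2\Lambda e_k\ge\epsilon$. Those with $i<t$ are the prices actually charged, so (a) fails at $t$. This is a contradiction.

**Step 3: Summing the one-period losses.** Write $V=V_{\beta^{(0)}}$ and
$$g_t=V(c_t,s_t)-E\big[p_td_t+V(c_t-d_t,s_t+1)\mid\mathcal F_{t-1}\big].$$
After taking expectations, the $V$-terms telescope to $V(C,1)$ within each season. Hence
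$$\operatorname{Regret}(\Phi(\epsilon),T)=\sum_{t=1}^{TS}E[g_t].$$
If $c_t=0$, then $g_t=0$. If $c_t>0$, then (1) gives
$$g_t=\Psi_{\beta^{(0)}}(a)-f_{a,\beta^{(0)}}(p_t),\qquad\text{where }a=a_{\beta^{(0)}}(c_t,s_t).$$
In all cases $g_t\le V(c_t,s_t)\le Cp_h$.

Let $t$ be an in-stock period of season $k\ge3$. If $e_k\le\delta$, then $p_t=\hat p_t$ by Step 2, and Lemma EC.2(ii) gives $g_t\le Ke_k^2$. If $e_k>\delta$, then $g_t\le Cp_h\,e_k^2/\delta^2$. The first two seasons cost at most $2Cp_h$, so (EC.6) yields
$$\operatorname{Regret}(\Phi(\epsilon),T)\le2Cp_h+K(1+\delta^{-2})\sum_{k=3}^T\frac1k .$$
Since $\delta\le p_h/(2\Lambda)$, the right side is at most $K\delta^{-2}(1+\log T)$. ∎

## EC.2. Auxiliary Lemmas

**LEMMA EC.1.** *The maximizer $p^*_{a,\beta}$ is unique. It is Lipschitz on $\mathbb R\times B$ and nondecreasing in each of $a$, $\beta_0$ and $\beta_1$. If $p^*_{a,\beta}=p^*_{a',\beta}\in(p_l,p_h)$, then $a=a'$.*

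**LEMMA EC.2.** *There are constants $\Lambda,K>0$ such that, for all $\beta,\beta'\in B$, $1\le c\le C$ and $1\le s\le S$:*

*(i) $|\pi^*_\beta(c,s)-\pi^*_{\beta'}(c,s)|\le\Lambda\|\beta-\beta'\|$;*

*(ii) $\Psi_\beta(a)-f_{a,\beta}(\pi^*_{\beta'}(c,s))\le K\|\beta-\beta'\|^2$, where $a=a_\beta(c,s)$.*

### Proof of Lemma EC.1

The function $r=h/\dot h$ is positive and $C^1$ on $Z$, and it is nondecreasing by log-concavity. Put
$$\varphi_\beta(p)=p-\frac{r(\beta_0+\beta_1p)}{|\beta_1|}.$$
Then $\dot\varphi_\beta\ge1$. Moreover, $\varphi_\beta(p)$ is nonincreasing in $\beta_0$ and $\beta_1$, and is Lipschitz in $\beta$ uniformly in $p$. Differentiation gives
$$\dot f_{a,\beta}(p)=|\beta_1|\,\dot h(\beta_0+\beta_1p)\,\big(a-\varphi_\beta(p)\big).$$
An interior maximizer $p$ thus satisfies $a=\varphi_\beta(p)$, which proves the last assertion.

Let $p$ maximize $f_{a,\beta}$, let $p'$ maximize $f_{a',\beta'}$, and suppose $p>p'$. Then $p>p_l$ and $p'<p_h$, so the one-sided first-order conditions give $\varphi_\beta(p)\le a$ and $\varphi_{\beta'}(p')\ge a'$. Therefore
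$$0<p-p'\le\varphi_\beta(p)-\varphi_\beta(p')\le(a-a')+\big(\varphi_{\beta'}(p')-\varphi_\beta(p')\big).$$
This is impossible if $a\le a'$ and $\beta\le\beta'$ coordinatewise, which proves uniqueness and monotonicity. In general the right side is at most $|a-a'|+K\|\beta-\beta'\|$, which by symmetry proves the Lipschitz property. ∎

### Proof of Lemma EC.2

On bounded subsets of $\mathbb R\times B$, both $f_{a,\beta}(p)$ and $\dot f_{a,\beta}(p)$ are Lipschitz in $(a,\beta)$, uniformly in $p$. Hence so is the maximum $\Psi_\beta(a)$. Backward induction in (1) shows that $V_\beta(c,s)$ and $a_\beta(c,s)$ are Lipschitz on $B$. Lemma EC.1 now gives (i).

For (ii), let $f=f_{a_\beta(c,s),\beta}$ and $\tilde f=f_{a_{\beta'}(c,s),\beta'}$, with maximizers $p$ and $\tilde p$. By the preceding paragraph, the derivative of $f-\tilde f$ is at most $K\|\beta-\beta'\|$ in absolute value. Since $\tilde f(\tilde p)\ge\tilde f(p)$,
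$$f(p)-f(\tilde p)\le(f-\tilde f)(p)-(f-\tilde f)(\tilde p)\le K\|\beta-\beta'\|\,|p-\tilde p|.$$
Applying (i) completes the proof. ∎
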